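# Reach-Avoid Certificates of Polylogarithmic Size for Contact-based Stochastic Hybrid Systems with Smoothing Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how small a near-optimal reach-avoid certificate can be for a diffusion that is controlled only through random resets at a guard. We assume a bounded workspace, resets that leave the guard by a uniform margin, and flow noise that spreads to all state directions, as it does under Hörmander's condition. The reset kernel need only be Borel, and the target and unsafe sets need only be closed. First, we prove that, outside an event of probability $\varepsilon$, each flight between contacts factors through $\mathrm{polylog}(1/\varepsilon)$ states that depend on neither the kernel nor the policy. This gives sound infinite-horizon certificates of the same size, with conservatism at most $\varepsilon$ times the expected number of flights, and it makes policy synthesis a convex program. For additive nondegenerate noise in dimension $d$, $O(\log^d(1/\varepsilon))$ states suffice. Already for Brownian motion in a ball, any such factorization needs order $\log^{d-1}(1/\varepsilon)$ states, a partition needs order $\varepsilon^{-d}$ cells, and a kernel-independent dictionary for the certificates of Xia and Cosner needs order $\varepsilon^{-(d-1)}$ features. Next, for finitely many actions and uniformly bounded mean flight time and mean contact count, we obtain an $\varepsilon$-optimal policy from $\varepsilon^{-2}\,\mathrm{polylog}(1/\varepsilon)$ calls to an exact simulator, in every fixed dimension. The exponent $2$ is optimal.

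## I. INTRODUCTION

Stochastic hybrid systems (SHS) combine diffusion with random jumps [2]. For a robot that hops or dribbles, the jumps are contacts, and they are the only moments at which the controller acts. Xia and Cosner [1] recently introduced reach-avoid certificates for this class. They fix a policy, search a dictionary of functions by linear programming, and attribute the conservatism they observe to the dictionary. This leaves open how many features a given accuracy requires, and how to find the best policy. The general answer is a state grid, which takes order $\varepsilon^{-d}$ cells for accuracy $\varepsilon$ in dimension $d$.

Three properties of the class prevent a better answer based on smoothness. (1) The best action switches along the guard, and the reset kernel may be discontinuous. (2) A reset may land arbitrarily close to an irregular obstacle, where the success probability need not be uniformly continuous. (3) Noise usually enters only the velocities, and the drift may be discontinuous, as with Coulomb friction.

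We use a different mechanism. The margin that excludes Zeno behavior in [1] also makes each flight last a time of order $1/L$, except with probability $e^{-L}$. Divide that time into $L$ steps. In each step the noise blurs a grid whose mesh is a power of $1/L$, so a model with $\mathrm{poly}(L)$ states captures the step up to a constant fraction. No decision is taken between the steps, and the uncaptured fractions therefore multiply. The total error is exponentially small in $L$.

We make three contributions. Firstly, for a bounded workspace, uniformly separated resets and smoothing noise, we construct a sound abstraction with $\mathrm{polylog}(1/\varepsilon)$ states. It yields finite certificates and a convex synthesis problem (Theorem 1 and Corollary 1). Secondly, under bounded mean flight time, we show that the mean occupation times of coarse cells form an explicit dictionary of polylogarithmic size. With finitely many actions and a uniform contact budget, this gives model-free near-optimal control at the Monte Carlo rate $\varepsilon^{-2}$, up to logarithms (Theorems 2 and 3). Finally, we prove lower bounds for Brownian motion showing that neither partitions nor fixed dictionaries for the conditions of [1] achieve polylogarithmic size (Theorem 4).

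The results are asymptotic in $\varepsilon$, and their constants grow as the dimension increases or the noise weakens. Theorem 1 bounds the size of the abstraction, not the time needed to compute it. Theorem 3 is algorithmic, but its guarantee is statistical.

### A. Related Work

*Supermartingale certificates.* The conditions of [1] extend barrier certificates [3] to forced resets and are shown there to be sufficient. For uniformly elliptic diffusions without resets on regular domains, Xue [4] proves by a density argument that polynomial certificates exist whenever the specification holds strictly. We bound the size, allow resets and degenerate noise, and optimize over policies. This requires a different certificate, whose jump condition is averaged against finitely many measures.

*Finite abstractions.* Partition-based abstractions have error proportional to the mesh when the kernels are Lipschitz [5], [6]. Higher-order interpolation improves the algebraic rate under more smoothness [7]. Resets that forget the pre-jump state give finite qualitative abstractions [8]. Our resets may depend on the state in any measurable way.

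*Low-rank elliptic operators.* The closest precedent for our amplification argument is due to Bebendorf and Hackbusch [9]. They iterate a Caccioppoli inequality to obtain polylogarithmic rank in $L^2$ for uniformly elliptic operators in divergence form. Bases built from Green's functions and local averages appear in [10], [11], and feedback through cell averages appears in [12]. Theorem 2 is a counterpart in total variation for degenerate, nonsymmetric flows with arbitrary obstacles. Its proof uses the last-step smoothing idea of [13]. Such signed approximations do not define a Markov model or a one-sided bound, and Theorem 1 supplies both.

*Regeneration.* Splitting a kernel along a minorant is Nummelin's technique [14]. Kendall and Montana [15] show that a two-step transition density is a countable sum of nonnegative products. Lemma 3 is a four-step version that captures most of the mass with polynomially many terms. Its proof adapts dependent random choice [16], [17].

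*Complexity of dynamic programming.* For Lipschitz models, the deterministic cost has an exponent that grows with dimension [18]. Randomization helps when transition densities are known and Lipschitz [19]. Planning from a general simulator is exponential in the horizon [20], but is efficient when low-rank features are given [21]. Here the features are unknown, and the reset kernel need not have a density. We estimate nested expectations by multilevel Monte Carlo, as in [22].

## II. PROBLEM FORMULATION

We use the model of [1] on $\mathbb R^d$:

$$
\begin{cases}
\mathrm dx_t=f(x_t)\,\mathrm dt+g(x_t)\,\mathrm dW_t, & h(x_t)>0,\\
x^+\sim Q(\cdot\mid x^-,u), & h(x^-)=0.
\end{cases}\tag{1}
$$

The coefficients are Borel and locally bounded. From every point, the flow equation has a nonexploding solution that is unique in law. Its transition kernels are $P_t$ and its generator is $\mathcal L$. The kernel $Q$ is Borel, and $u\in A(x^-)\subseteq U$. A *reset policy* is a Borel map $\pi$ with $\pi(y)\in A(y)$, and we assume that one exists. The target $\mathcal X_t$ and the unsafe set $\mathcal X_u$ are closed. A point in both counts as unsafe.

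Separation from the guard is measured by a function $\chi$. In case (i), $\chi:=h$. In case (ii), $\nabla h^\top g\equiv0$ and $\chi:=\mathcal Lh$, which is the time derivative of $h(x_t)$. We assume $h,\chi\in C^2$.

*Notation.* For a signed measure, $\|\mu\|$ is the total mass of $|\mu|$. For a kernel, $\|K\|:=\sup_x\|K(x,\cdot)\|$. Kernels act on functions to their right and on measures to their left. Vectors carry the maximum norm, and matrices the induced norm.

### A. Executions and operators

Define the *live set* and the *contact set* by

$$
D:=\big(\{h>0\}\cup\{h=0,\ \chi>0\}\big)\setminus(\mathcal X_t\cup\mathcal X_u),\qquad
\Gamma:=\{h=0,\ \chi\le0\}\setminus(\mathcal X_t\cup\mathcal X_u).
$$

A *flight* from $x\in D$ follows the flow until the hitting time $\tau$ of the closed set $\Gamma\cup\mathcal X_t\cup\mathcal X_u$. It stays in $D$ before $\tau$, because $h$ can become negative only from a point where $\chi\le0$. For $x\notin D$ we set $\tau=0$ and record no contact. Let

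$$
r(x):=\mathbb P_x[\tau<\infty,\ x_\tau\in\mathcal X_t\setminus\mathcal X_u],\qquad
H(x,\cdot):=\mathbf 1_D(x)\,\mathbb P_x[\tau<\infty,\ x_\tau\in\cdot\cap\Gamma],
$$

and let $P^D_t(x,\cdot):=\mathbb P_x[x_t\in\cdot,\ t<\tau]$.

Write $Q_\pi(y,\cdot):=Q(\cdot\mid y,\pi(y))$. The reach-avoid probability and the expected number of flights under $\pi$ are

$$
p^\pi=\sum_{k\ge0}(HQ_\pi)^kr,\qquad N^\pi=\sum_{k\ge0}(HQ_\pi)^k1. \tag{2}
$$

Thus $N^\pi-1$ is the expected number of contacts.

### B. Problem statement

**Problem 1 (Near-optimal certification).** Given an accuracy $\varepsilon$, find a policy and a certified lower bound on its reach-avoid probability that nearly matches every competing policy. Use as few unknowns and inequalities as possible.

### C. Assumptions

**Assumption 1 (Plant).**

- **(B1)** *Uniform separation.* For some $\delta>0$, every reset from $\Gamma$ lands almost surely in
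$$\Lambda:=\mathcal X_t\cup\mathcal X_u\cup\{x\in D:\chi(x)\ge\delta\}.$$
- **(B2)** *Bounded workspace.* The set $D$ is bounded. After a dilation, it lies in a half-open cube $\mathcal W$ of side $1$. We fix bounds $|\mathcal L\chi|\le A_{\max}$ and $|\nabla\chi^\top g|\le\bar\sigma$ on $D$.
- **(B3)** *Smoothing noise.* There are exponents $\kappa_1,\dots,\kappa_d\ge1$ and, for each $\theta>0$, a constant $c_\theta>0$ with the following property. For $x\in D$ and $0<t\le c_\theta$, the law $P_t(x,\cdot)$ has a density $\rho_t(x,\cdot)$, and
$$
\int|\rho_t(x,y+a)-\rho_t(x,y)|\,\mathrm dy\le\theta\qquad\text{whenever } |a_i|\le c_\theta t^{\kappa_i/2}\text{ for all }i .
$$

Put $q:=\sum_i\kappa_i$.

**Assumption 2 (Used only in Section IV).**

- **(R1)** $\sup_x\mathbb E_x\tau\le\bar T$ for some $\bar T\ge1$.
- **(R2)** $U$ is finite and $A(y)=U$.
- **(R3)** There is an integer $N$ that bounds the expected number of flights from every $x\in\Lambda$ under every policy, including randomized and history-dependent ones.

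**Lemma 1 (Admissible flows).** *Let $b$ be bounded and Borel, and let $\sigma$ be a constant invertible matrix. Condition (B3) holds for the following flows.*

- **(F1)** $\mathrm dx=b(x)\,\mathrm dt+\sigma\,\mathrm dW$, *with $q=d$.*
- **(F2)** $\mathrm dx^1=x^2\,\mathrm dt$, $\ \mathrm dx^2=b(x)\,\mathrm dt+\sigma\,\mathrm dW$, *where $x=(x^1,x^2)$, with $q=2d$.*
- **(F3)** *Flows with $f,g\in C_b^\infty$ that satisfy the uniform parabolic Hörmander condition, with some finite $q$.*

*Proof.* For (F1) take $\kappa_i=1$. For (F2) take $\kappa_i=3$ on positions and $\kappa_i=1$ on velocities. By Girsanov's theorem and Pinsker's inequality, the path law on $[0,t]$ is within $C\sqrt t$ in total variation of the law with $b=0$.

When $b=0$, the state $x_t$ is Gaussian. Its mean $\Phi_tx$ is $x$ in (F1) and $(x^1+tx^2,x^2)$ in (F2). Its covariance is $\Delta_t\Sigma\Delta_t$, where $\Delta_t:=\operatorname{diag}(t^{\kappa_i/2})$ and $\Sigma$ is a fixed positive definite matrix. The integral in (B3) is therefore at most $C\sqrt t+C|\Delta_t^{-1}a|$.

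For (F3), the Kusuoka–Stroock estimates [23, Sec. 3] give a smooth density and some $\nu\ge1/2$ with $|\nabla_y\rho_t(x,y)|\le Ct^{-\nu}$ for $t\le1$ and $x\in\mathcal W$. For $|a|\le1$, split the integral at $|y-x|=2$. It is at most $C|a|t^{-\nu}+2\mathbb P_x[|x_t-x|\ge1]\le C|a|t^{-\nu}+Ct$. Take $\kappa_i=2\nu$. ∎

**Remark 1 (Role of the assumptions).** Condition (B1) is the separation condition of [1]. Neither it nor (B3) can be dropped (Example 3). Below, $C$ and $c$ denote positive constants that depend only on $d$, the constants in Assumption 1 and the Lipschitz constant of $\chi$ on $\mathcal W$. For (F1) and (F2) they may also depend on $\sigma$ and $\sup|b|$. They do not otherwise depend on $Q$, $\mathcal X_t$ or $\mathcal X_u$.

## III. REACH-AVOID GUARANTEES FROM FINITELY MANY STATES

Our main result is that the flight kernel $H$ is almost exhausted from below by very few nonnegative products.

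**Definition 1 (Flight abstraction).** A *flight abstraction* of size $n$ and error $\varepsilon$ consists of probability measures $\mu_1,\dots,\mu_n$ on $\Gamma$ and Borel functions $w_1,\dots,w_n\ge0$ on $\Lambda$. We require $\bar w:=\sup_\Lambda\sum_jw_j<1$ and, for every $x\in\Lambda$,

$$
\hat H(x,\cdot):=\sum_jw_j(x)\mu_j\ \le\ H(x,\cdot),\qquad \|H(x,\cdot)-\hat H(x,\cdot)\|\le\varepsilon .
$$

An abstraction defines a decision process on $\{1,\dots,n\}$. In state $j$, a contact point $y\sim\mu_j$ is drawn, an action is chosen, and the reset produces $x^+$. The process then succeeds with probability $r(x^+)$, moves to state $i$ with probability $w_i(x^+)$, and otherwise fails.

**Definition 2 (Finite certificate).** For $v\in[0,1]^n$, put $\underline p_v:=r+w^\top v$. The vector $v$ is a *finite certificate* for $\pi$ if

$$
v_j\ \le\ (\mathcal T_\pi v)_j:=\mu_jQ_\pi\underline p_v,\qquad j=1,\dots,n. \tag{3}
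$$

**Theorem 1 (Polylogarithmic abstraction).** *Under Assumption 1, for every $\varepsilon\in(0,\frac12)$ there is a flight abstraction of error $\varepsilon$ and size*

$$n\le C\log^{19q}(1/\varepsilon).$$

*It depends on the reset kernel only through $\delta$. The size can be taken at most $C\log^d(1/\varepsilon)$ for (F1) and at most $C\log^{2d}(1/\varepsilon)$ for (F2).*

**Corollary 1 (Certification and synthesis).** *For this abstraction and every reset kernel satisfying (B1), the following hold on $\Lambda$.*

1. *If $v$ is a finite certificate for $\pi$, then $p^\pi\ge\underline p_v$.*
2. *Every reset policy $\pi$ has a finite certificate $v^\pi$ with $\underline p_{v^\pi}\ge p^\pi-\varepsilon N^\pi$.*
3. *Let $(\mathcal Tv)_j:=\sup_\pi(\mathcal T_\pi v)_j$. The convex program*
$$\min\Big\{\sum_jv_j:\ v\in[0,1]^n,\ \mathcal Tv\le v\Big\}$$
*has a unique solution $v^\star$. For every $\eta>0$, a policy $\hat\pi$ that is sufficiently close to greedy for $\underline p_{v^\star}$ exists and satisfies*
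$$p^{\hat\pi}\ \ge\ \underline p_{v^{\hat\pi}}\ \ge\ \sup_\pi\,(p^\pi-\varepsilon N^\pi)-\eta .$$

The proof uses three lemmas. A constant-accuracy model of one short step gives an exponentially accurate model of a flight (Lemma 2). Four steps of any kernel with bounded density have a minorant with few terms (Lemma 3). Such a minorant provides the required model of a short step (Lemma 4).

We first fix the scales. For a parameter $\beta\ge\beta_0$, set

$$
\theta:=\frac1{24(2^{d+2}+10)},\qquad \alpha:=4(1+A_{\max}+\bar\sigma^2)\beta^2,\qquad s:=\frac\theta\alpha,\qquad \omega:=e^{-\beta\chi}.
$$

Here $\beta_0\ge1$ is a sufficiently large constant, chosen in particular so that $1/\alpha\le c_\theta$.

Divide $\mathcal W$ into congruent cells $\Omega_1,\dots,\Omega_m$ with sides $\ell_i:=1/\lceil C_1\beta^{\kappa_i}\rceil$. Choose the constant $C_1\geq1$ so that $\ell_i\le c_\theta s^{\kappa_i/2}$ and $\chi$ oscillates by at most $1/(4\beta)$ on each cell. Then $\beta^q\le m\le C\beta^q$.

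Extend the grid to $\mathbb R^d$, and let $\Pi$ be the kernel that redraws a point uniformly in its cell. Two points of one cell differ by a vector $a$ with $|a_i|\le\ell_i$. Hence (B3) gives, for $x\in D$ and $s\le t\le1/\alpha$,

$$
\|P_t(x,\cdot)(I-\Pi)\|\le m\int_{|a_i|\le\ell_i}\int|\rho_t(x,y+a)-\rho_t(x,y)|\,\mathrm dy\,\mathrm da\le2^d\theta. \tag{4}
$$

**Lemma 2 (Amplification).** *Let $T$ be either the constant $1/\alpha$ or an independent exponential time of rate $\alpha$, and put $R:=\mathbb E[P^D_T]$. Then $R\omega^2\le2\omega^2$. Suppose that $R=S+Z$ for signed kernels on $\mathcal W$ with*

$$\|Z\|\le\tfrac1{24},\qquad |Z|\omega^2\le6\omega^2 .$$

*Then $E:=H-(I-Z)^{-1}SH$ satisfies $\|E(x,\cdot)\|\le3\omega(x)$ on $\mathcal W$. If $Z\ge0$, then $E\ge0$.*

*Proof.* *Step 1 (early contact).* On $D$,

$$\mathcal L\omega^2=\big(-2\beta\mathcal L\chi+2\beta^2|\nabla\chi^\top g|^2\big)\omega^2\le\tfrac\alpha2\,\omega^2 .$$

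Itô's formula gives $\mathbb E_x\omega^2(x_{t\wedge\tau})\le e^{\alpha t/2}\omega^2(x)$. Both choices of $T$ have $\mathbb Ee^{\alpha T/2}\le2$.

Let $B$ be the part of $H$ contributed by the event $\{\tau\le T\}$. Since $\omega\ge1$ on $\Gamma$, we obtain $R\omega^2+B1\le2\omega^2$. Since $B1\le1$, it follows that $B1\le\sqrt{B1}\le\sqrt2\,\omega$.

*Step 2 (weighted contraction).* By Cauchy–Schwarz,

$$|Z|\omega\le(|Z|1)^{1/2}(|Z|\omega^2)^{1/2}\le\omega/2.$$

*Step 3 (iteration).* The Markov property at $T$ gives $H=B+RH$, that is, $(I-Z)H=SH+B$. Therefore $E=\sum_{i\ge0}Z^iB$. This kernel is nonnegative when $Z$ is, and its total variation at $x$ is at most $\sum_i2^{-i}\sqrt2\,\omega(x)\le3\omega(x)$. ∎

**Lemma 3 (Minorants with few terms).** *Let $X$ be a probability space, let $M\ge1$, and let $\theta\in(0,1)$. Let $K:X^2\to[0,M]$ be measurable with $\int K(x,y)\,\mathrm dy\le1$ for all $x$. Write $K_2$ and $K_4$ for its second and fourth iterates. Then there are at most $n:=\lceil256M^{18}\theta^{-12}\rceil$ pairs of bounded nonnegative functions $a_j,b_j$ such that, for all $x$ and $y$,*

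$$
\sum_ja_j(x)b_j(y)\le K_4(x,y),\qquad \int\Big(K_4(x,y)-\sum_ja_j(x)b_j(y)\Big)\mathrm dy\le9\theta .
$$

*Proof.* Note that $K_2\le M$, and that the rows of $K_2$ and $K_4$ have mass at most $1$. Put $\eta_0:=\theta^3/(2M^3)$ and $\eta_1:=\theta^5/(4M^5)$.

*Step 1 (good midpoints).* Call a pair $(x',y')$ *thin* if $K_2(x',y')<\eta_0$, and define

$$e(z):=\iint_{\text{thin}}K(x',z)K(z,y')\,\mathrm dx'\mathrm dy' .$$

By Fubini's theorem, $\int e\le\eta_0$. Call $z$ *good* if $e(z)\le\theta^2/(2M^2)$. By Markov's inequality, the remaining points have measure at most $\theta/M$.

For any $x,y$ and any good $z$, write

$$K_2(x,z)K_2(z,y)=\iint K(x,x')K(x',z)K(z,y')K(y',y)\,\mathrm dx'\mathrm dy' .$$

Thin pairs contribute at most $M^2e(z)\le\theta^2/2$. On the other pairs, $K(x',z)K(z,y')\le M^2K_2(x',y')/\eta_0$, so they contribute at most $M^2K_4(x,y)/\eta_0$. Thus, for good $z$,

$$
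K_2(x,z)\ge\theta\ \text{ and }\ K_2(z,y)\ge\theta\quad\Longrightarrow\quad K_4(x,y)\ge\eta_1. \tag{5}
$$

*Step 2 (sampling).* Draw $z_1,\dots,z_n$ independently from $X$. Each of the following statements fails with probability at most $1/4$. The first two follow from a variance bound and Markov's inequality, and the third from Markov's inequality alone.

- $\iint\big|\frac1n\sum_jK(x',z_j)K(z_j,y')-K_2(x',y')\big|\,\mathrm dx'\mathrm dy'\le4M^2/\sqrt n$.
- $\int\big|\frac1n\sum_jK(x',z_j)-\int K(x',z)\,\mathrm dz\big|\,\mathrm dx'\le4M/\sqrt n$.
- The fraction of the $z_j$ that are not good is at most $4\theta/M$.

Fix a sample for which all three hold, and put $\hat K(x,y):=\frac1n\sum_jK_2(x,z_j)K_2(z_j,y)$. Integrate the first difference against $K(x,x')K(y',y)\le M^2$, and the second against $K(x,x')\le M$. This gives, for *all* $x$ and $y$,

$$
|\hat K(x,y)-K_4(x,y)|\le\frac{4M^4}{\sqrt n}\le\theta\eta_1,\qquad \frac1n\sum_jK_2(x,z_j)\le2. \tag{6}
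$$

*Step 3 (domination).* Write $[t]:=t\,\mathbf 1[t\ge\theta]$ and set

$$\tilde K(x,y):=\frac1n\sum_{j:\,z_j\text{ good}}[K_2(x,z_j)]\,[K_2(z_j,y)] .$$

If $\tilde K(x,y)>0$, then $K_4(x,y)\ge\eta_1$ by (5), and (6) gives $\tilde K\le\hat K\le(1+\theta)K_4$ at $(x,y)$. Hence $\tilde K/(1+\theta)\le K_4$ everywhere. This is the required sum of products.

*Step 4 (lost mass).* Fix $x$. Passing from $K_4$ to $\hat K$ loses mass at most $\theta$. Removing the points that are not good loses at most $M\cdot4\theta/M=4\theta$. Thresholding the first factor loses at most $\theta$. Thresholding the second loses at most $2\theta$, by (6). Dividing by $1+\theta$ loses at most $\theta$. The total is at most $9\theta$. ∎

**Lemma 4 (One short step).** *Under Assumption 1, the kernel $R=P^D_{1/\alpha}$ has a minorant*

$$S(x,\cdot)=\sum_{j\le n}a_j(x)\nu_j\le R(x,\cdot),\qquad\|R-S\|\le\tfrac1{24},$$

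*with $a_j\ge0$, $\nu_j\ge0$ and $n\le Cm^{19}$. For (F1) and (F2), one can take $n\le Cm$.*

*Proof.* Put $t:=1/(4\alpha)$, so that $s\le t$ and $R=(P^D_t)^4$.

*Step 1 (truncation).* Since $P^D_t\le P_t$, the kernel $P^D_t$ has a jointly measurable density $\rho^D_t$. Let $\bar K:=\min\{\rho^D_t,m\}$. Cells have volume $1/m$, so the cell averages of $\rho_t(x,\cdot)$ are at most $m$. By (4), the truncation removes from each row a mass of at most $\int(\rho_t(x,y)-m)_+\,\mathrm dy\le2^d\theta$.

*Step 2 (localization).* For each cell $\Omega$, choose a Borel set $X$ with $\Omega\subseteq X\subseteq\mathcal W$ such that

$$\mathbb P_x[x_{kt}\in\mathcal W\setminus X\text{ for some }k\in\{1,2,3,4\}]\le\theta\qquad\text{for all }x\in\Omega\cap D .$$

The choice $X=\mathcal W$ is always possible.

For (F1) and (F2), let $x_\Omega$ be the center of the cell. The $i$-th coordinate of $\Phi_{kt}(x-x_\Omega)$ is $O(\beta^{-\kappa_i})$. By the Gaussian comparison in Lemma 1, for large $\beta_0$ the same bound holds for all four vectors $x_{kt}-\Phi_{kt}x$ with probability at least $1-\theta$. So $X$ can be taken as the union of $\Omega$ and four boxes of volume $O(\beta^{-q})$, intersected with $\mathcal W$. Its volume then satisfies $|X|\le C/m$.

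*Step 3 (assembly).* Apply Lemma 3 on $X$ with normalized Lebesgue measure, $K:=|X|\bar K$ and $M:=m|X|$. Restrict the resulting functions $a_j$ to $\Omega$. For $x\in\Omega$, this gives a minorant of $R(x,\cdot)$ whose missing mass is at most

$$4\cdot2^d\theta+\theta+9\theta=\tfrac1{24}.$$

Each of the $m$ cells contributes at most $CM^{18}$ terms. In general $M\le m$, and for (F1) and (F2), $M\le C$. ∎

### A. Proof of the Main Theorem

*Proof of Theorem 1.* Take $\beta:=\max\{\beta_0,\delta^{-1}\log(6/\varepsilon)\}$, and take $S$ from Lemma 4. The kernel $Z:=R-S$ satisfies $0\le Z\le R$, so Lemma 2 applies and gives

$$H(x,\cdot)=\sum_{j\le n}\big((I-Z)^{-1}a_j\big)(x)\;\nu_jH+E(x,\cdot).$$

Every term is nonnegative. On $\Lambda\cap D$ we have $\|E(x,\cdot)\|\le3e^{-\beta\delta}\le\varepsilon/2$.

Drop the indices with $\nu_jH=0$, and set

$$\mu_j:=\frac{\nu_jH}{\|\nu_jH\|},\qquad w_j:=\big(1-\tfrac\varepsilon2\big)\|\nu_jH\|\,(I-Z)^{-1}a_j,$$

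with $w_j:=0$ outside $D$. Then $\hat H\le H$, $\bar w\le1-\varepsilon/2$, and the error is at most $\varepsilon$. The size bounds follow from $m\le C\beta^q$. The construction did not use $Q$. ∎

*Proof of Corollary 1.* *Step 1 (soundness).* Since $r+\sum_jw_j\le1$, the map $\mathcal T_\pi$ is a monotone $\bar w$-contraction of $[0,1]^n$. Let $v^\pi$ be its fixed point. Then $\underline p_{v^\pi}=r+\hat HQ_\pi\underline p_{v^\pi}$, and so

$$\underline p_{v^\pi}=\sum_{k\ge0}(\hat HQ_\pi)^kr\le p^\pi$$

by (2). If $v$ satisfies (3), iterating $\mathcal T_\pi$ gives $v\le v^\pi$. This proves item 1.

*Step 2 (conservatism).* The fixed point $v^\pi$ satisfies (3), and

$$p^\pi-\underline p_{v^\pi}=(H-\hat H)Q_\pi p^\pi+\hat HQ_\pi(p^\pi-\underline p_{v^\pi}).$$

Iterating gives $p^\pi-\underline p_{v^\pi}\le\varepsilon\sum_k(\hat HQ_\pi)^k1\le\varepsilon N^\pi$. This proves item 2.

*Step 3 (synthesis).* The map $\mathcal T$ is a monotone $\bar w$-contraction with convex components. Its fixed point $v^\star$ is the least solution of $\mathcal Tv\le v$, and it dominates every $v^\pi$.

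For each $j$, choose $\pi_j$ with $(\mathcal T_{\pi_j}v^\star)_j\ge v_j^\star-\eta(1-\bar w)$. At each $y$, let $\hat\pi$ play the first of $\pi_1(y),\dots,\pi_n(y)$ that maximizes the post-reset mean of $\underline p_{v^\star}$. This policy is Borel, and $\|\mathcal T_{\hat\pi}v^\star-v^\star\|\le\eta(1-\bar w)$. Hence $\|v^{\hat\pi}-v^\star\|\le\eta$, and item 3 follows from items 1 and 2. ∎

**Remark 2 (Horizon and initial states).** Soundness needs neither a termination argument nor a flow inequality. To come within $\eta$ of all policies with $N^\pi\le N$, size $\mathrm{polylog}(N/\eta)$ suffices. For an initial state $x_0\in D\setminus\Lambda$, the certified bound is $r(x_0)+HQ_\pi\underline p_v(x_0)$. For $x_0\in\Gamma$, it is $Q_\pi\underline p_v(x_0)$.

## IV. SYNTHESIS FROM SIMULATED FLIGHTS

The functions $w_j$ depend on the killed transition density, which is rarely known. If signed weights are allowed, the same amplification gives features that can be measured directly. Define

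$$
\varphi_j(x):=\mathbb E_x\int_0^\tau\mathbf 1_{\Omega_j}(x_t)\,\mathrm dt,\qquad
\mathbf G_{ij}:=m\int_{\Omega_i}\varphi_j\,\mathrm dx,\qquad
\bar H_i:=m\int_{\Omega_i}H(x,\cdot)\,\mathrm dx .
$$

**Theorem 2 (Occupation-time dictionary).** *Under Assumption 1 and (R1), the matrix $\mathbf A:=\alpha^{-1}I+\mathbf G$ is invertible with $\|\mathbf A^{-1}\|\le3\alpha$, and*

$$\big\|H(x,\cdot)-\varphi(x)^\top\mathbf A^{-1}\bar H\big\|\le3e^{-\beta\delta}\qquad\text{for all }x\in\Lambda .$$

*In particular, with $m\le C\log^q(1/\varepsilon)$ features, every $p^\pi$ is uniformly within $\varepsilon$ on $\Lambda$ of a function $r+\varphi^\top\mathbf c$ with $\mathbf c\in\mathbb R^m$.*

*Proof.* We apply Lemma 2 with exponential $T$, $S:=R\Pi$ and $Z:=R(I-\Pi)$.

*Step 1 (obstacles do not prevent smoothing).* Fix $x$. Put $\mu:=R(x,\cdot)$ and $\mu':=\int_s^\infty\alpha e^{-\alpha t}P^D_t(x,\cdot)\,\mathrm dt$. Then $\mu\ge\mu'$ and $\|\mu-\mu'\|\le\alpha s=\theta$. Moreover,

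$$\mu P_s\ge\mu P^D_s=e^{\alpha s}\mu'\ge\mu' ,$$

and $\mu P_s$ has the same mass as $\mu$. Hence $\|\mu-\mu P_s\|\le2\theta$. Since $\mu$ is carried by $D$, (4) yields

$$\|\mu(I-\Pi)\|\le4\theta+2^d\theta\le\tfrac1{24}.$$

*Step 2 (amplification).* The oscillation bound on $\chi$ gives $\Pi\omega^2\le2\omega^2$ on $\mathcal W$. Thus $|Z|\omega^2\le R\omega^2+R\Pi\omega^2\le6\omega^2$. Put $Y:=(I-Z)^{-1}R\Pi$. Then $\|Y\|\le2$ and $Y=Y\Pi$. By Lemma 2, $\|(H-YH)(x,\cdot)\|\le3\omega(x)$.

*Step 3 (identification).* The definition of $Y$ rearranges to $(I-R)Y=R\Pi(I-Y)$. By (R1), the kernel $G:=\int_0^\infty P^D_t\,\mathrm dt$ is bounded, and $\alpha G=\sum_{i\ge1}R^i$. Multiplying by $I+\alpha G$ therefore gives

$$Y=\alpha G\,\Pi(I-Y). \tag{7}$$

Identify cellwise constant functions with $\mathbb R^m$. On them, $\Pi G$ acts as $\mathbf G$, and $\Pi Y$ acts as a matrix $\mathbf Y$ of norm at most $2$. Applying $\Pi$ to (7) gives $(I+\alpha\mathbf G)(I-\mathbf Y)=I$. Hence $\mathbf A^{-1}=\alpha(I-\mathbf Y)$, which has norm at most $3\alpha$.

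By (7) again, $YH=Y\Pi H=\varphi^\top\mathbf A^{-1}\bar H$. Outside $D$, both $H$ and $\varphi$ vanish. The last claim follows from $p^\pi=r+H(Q_\pi p^\pi)$. ∎

A *simulator call* either samples $Q(\cdot\mid y,u)$ or runs one exact flight from a chosen point. A flight reports its outcome, its contact point if there is one, and the time spent in each cell. Let $p^\star$ be the supremum of the reach-avoid probability over all policies, including history-dependent ones.

For $\mathbf c\in\mathbb R^m$, a *score* of $(y,u)$ is obtained from one reset followed by one flight:

$$\xi:=\mathbf 1[\text{the flight succeeds}]+\sum_j\mathbf c_j\cdot(\text{time spent in }\Omega_j).$$

Its mean is the post-reset mean of $r+\varphi^\top\mathbf c$. Below, $\tilde O$ hides constants, including $\bar T$, and a power of $\log(N|U|/(\varepsilon\gamma))$ whose exponent depends only on $q$.

**Theorem 3 (Control at the Monte Carlo rate).** *Let Assumptions 1 and 2 hold with known constants, including those of Remark 1, and let $\varepsilon,\gamma\in(0,\frac12)$. An algorithm that makes $\tilde O(|U|^2N^5\varepsilon^{-2})$ simulator calls returns $\mathbf c\in\mathbb R^m$ such that, with probability at least $1-\gamma$, the following hold on $\Lambda$.*

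1. $|r+\varphi^\top\mathbf c-p^\star|\le\varepsilon/(4N)$.
2. *Let $\pi$ be the randomized policy that samples $\tilde O(|U|^2N^2\varepsilon^{-2})$ scores at each contact, equally many per action, and plays the action with the best average. Then $p^\pi\ge p^\star-\varepsilon$.*

*Proof.* *Step 1 (value iteration).* Write $\mathcal Mp(y):=\max_u\int p\,\mathrm dQ(\cdot\mid y,u)$. Put $p_0:=r$ and $p_{k+1}:=r+H\mathcal Mp_k$. By backward induction, $p_k$ is the best probability of success within $k+1$ flights. So $p_k\uparrow p^\star$ and $p^\star=r+H\mathcal Mp^\star$.

By (R3) and Markov's inequality, more than $2N$ flights occur with probability at most $1/2$. Applying this repeatedly, more than $2Ni$ flights occur with probability at most $2^{-i}$. Hence $p^\star-p_{\bar k}\le\varepsilon/(8N)$ for $\bar k:=2N\lceil\log_2(8N/\varepsilon)\rceil$. Set

$$\varepsilon':=\frac{\varepsilon}{8N\bar k},\qquad \beta:=\max\{\beta_0,\delta^{-1}\log(6/\varepsilon')\},\qquad \eta:=\frac{\varepsilon'}{48\alpha^2\bar T}.$$

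Then $m$ and $\alpha$ are $\tilde O(1)$, and $\eta^{-1}=\tilde O(N^2/\varepsilon)$.

*Step 2 (algorithm).* First estimate $\mathbf G$ from flights started uniformly in each cell. Since $\mathbb E_x\tau^2=2G^21(x)\le2\bar T^2$, the median-of-means estimator uses $\tilde O(\eta^{-2})$ calls to give $\hat{\mathbf A}$ with $\|\hat{\mathbf A}-\mathbf A\|\le\eta$, with probability at least $1-\gamma/2$. On this event, Theorem 2 gives

$$\|\hat{\mathbf A}^{-1}\|\le6\alpha,\qquad\|\hat{\mathbf A}^{-1}-\mathbf A^{-1}\|\le18\alpha^2\eta .$$

Start from $\mathbf c^0:=0$. At stage $k<\bar k$, let $\hat p_k:=r+\varphi^\top\mathbf c^k$, and let $F_k$ be $\mathcal M\hat p_k$ clipped to $[0,1]$. Using fresh samples as in Step 4, compute $\hat{\mathbf b}^k\in[0,1]^m$ with $\|\hat{\mathbf b}^k-\bar HF_k\|\le\eta$. Set $\mathbf c^{k+1}:=\hat{\mathbf A}^{-1}\hat{\mathbf b}^k$, so that $\|\mathbf c^{k+1}\|\le6\alpha$. Return $\mathbf c^{\bar k}$.

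*Step 3 (error propagation).* We have $\|\mathbf c^{k+1}-\mathbf A^{-1}\bar HF_k\|\le24\alpha^2\eta$ and $\sum_j\varphi_j\le\bar T$. By Theorem 2,

$$|\hat p_{k+1}-(r+HF_k)|\le3e^{-\beta\delta}+24\alpha^2\bar T\eta\le\varepsilon'\quad\text{on }\Lambda .$$

Clipping, $\mathcal M$ and $H$ are nonexpansive. By (B1), $\mathcal M$ uses only values on $\Lambda$. Induction gives $|\hat p_k-p_k|\le k\varepsilon'$ on $\Lambda$, and item 1 follows from Step 1.

*Step 4 (multilevel estimation).* A score has second moment at most $(1+6\sqrt2\,\alpha\bar T)^2\le100\alpha^2\bar T^2$. Put $\Xi:=100|U|\alpha^2\bar T^2$. Let $F^{(l)}(y)$ be the clipped maximum, over $u$, of an average of $2^l$ scores of $(y,u)$. Then

$$\mathbb E|F^{(l)}(y)-F_k(y)|^2\le\Xi\,2^{-l}.$$

To estimate $\bar H_iF_k$, run a flight from a uniform point of $\Omega_i$. If it ends at a contact $y$, record $F^{(l)}(y)-F^{(l-1)}(y)$, where $F^{(-1)}:=0$. Otherwise record $0$. The record has second moment at most $6\Xi\,2^{-l}$.

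For each $l=0,\dots,L$, average $(L+1)2^{L-l}$ independent records, and add the averages. The sum has variance at most $6\Xi\,2^{-L}$ and squared bias at most $\Xi\,2^{-L}$. Take the least $L$ with $2^L\ge28\Xi/\eta^2$. The error then exceeds $\eta$ with probability at most $1/4$, at a cost of $O(|U|L^22^L)=\tilde O(|U|^2\eta^{-2})$ calls.

Clipped medians of $O(\log(m\bar k/\gamma))$ repetitions make all $m\bar k$ estimates accurate with probability at least $1-\gamma/2$. The total cost is $\tilde O(|U|^2N^5\varepsilon^{-2})$.

*Step 5 (policy).* Use $\lceil16N^2\Xi/\varepsilon^2\rceil$ scores per action. The largest deviation of an average from its mean then has expectation at most $\varepsilon/(4N)$. Together with item 1, this gives $Q_\pi p^\star\ge\mathcal Mp^\star-\varepsilon/N$, where $Q_\pi$ includes the policy's randomization. Hence

$$p^\star\le r+HQ_\pi p^\star+\varepsilon/N.$$

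By (R3), $(HQ_\pi)^k1\to0$. Iterating gives $p^\star\le p^\pi+\varepsilon N^\pi/N\le p^\pi+\varepsilon$. ∎

**Remark 3 (The exponent is optimal).** Suppose the first flight surely ends in a contact. Let two actions reset directly into the target with probabilities $\frac12\pm3\varepsilon$, and into the unsafe set otherwise. An $\varepsilon$-optimal policy plays the better action with probability at least $5/6$. For $\gamma\le1/4$, the algorithm and its policy together therefore identify the better of two coins with probability at least $5/8$. Each call contributes $O(\varepsilon^2)$ to the relative entropy between the two alternatives. By Pinsker's inequality, at least $c\varepsilon^{-2}$ calls are needed in total.

## V. EXAMPLES AND LOWER BOUNDS

### A. Example 1: The Plants of Xia and Cosner

*Systems.* The debris field of [1] has form (F1) with $d=2$. The hopping robot has form (F2) with $d=2$, and $\chi$ is its vertical velocity. The dribbled ball has form (F2) with $d=4$, since Coulomb friction is bounded and Borel. For the ball, we declare leaving a bounded set of states unsafe, and we smooth $h$ near zero velocity, outside the live set.

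*Results.* Theorem 1 gives abstractions of size $O(\log^2(1/\varepsilon))$, $O(\log^4(1/\varepsilon))$ and $O(\log^8(1/\varepsilon))$, respectively. Each remains valid when the recovery, stance or kick law is replaced by any other law with the same margin.

### B. Example 2: Brownian Motion in a Ball

*System.* Let $d\ge2$ and $\mathrm dx=\mathrm dW$. Choose $h$ equal to $1-|x|^2$ on the unit ball, such that $\{h\ge0\}$ consists of the closed unit ball and two further disjoint closed balls. These two balls are $\mathcal X_t$ and $\mathcal X_u$. Take $\delta=3/4$. Then $\Gamma$ is the unit sphere, $\Lambda\cap D=\{|x|\le\frac12\}$, and $H(x,\cdot)$ is harmonic measure. Integrals over $\Gamma$ use normalized surface measure.

For $F:\Gamma\to[0,1]$, let $Q_F$ send $y$ to the center of $\mathcal X_u$ with probability $F(y)$, and to the center of $\mathcal X_t$ otherwise. The failure probability from the origin is $\int F$. A certificate of [1] for $Q_F$, divided by its level, is a $C^2$ function $V$ that satisfies in particular

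$$
\Delta V\le0\ \text{ on }D\cap\{V<1\},\qquad V\ge F\ \text{ on }\Gamma\cap\{V<1\}. \tag{8}
$$

It bounds the failure probability from the origin by $V(0)$.

**Theorem 4 (Lower bounds).** *For this system and all sufficiently small $\varepsilon$, the following hold.*

1. *If $\|H(x,\cdot)-\sum_{j\le n}w_j(x)\mu_j\|\le\varepsilon$ on $\Lambda$, even with signed $w_j$ and $\mu_j$, then $n\ge c\log^{d-1}(1/\varepsilon)$.*
2. *If in addition the $w_j$ are the indicators of a partition, then $n\ge c\,\varepsilon^{-d}$.*
3. *Suppose an $n$-dimensional linear space of $C^2$ functions contains, for every $1$-Lipschitz $F:\Gamma\to[0,1]$, a solution of (8) with $V(0)\le\int F+\varepsilon$. Then $n\ge c\,\varepsilon^{-(d-1)}$.*

*Proof.* *Step 1 (rank).* The spherical harmonics of degree at most $l$ span a space of dimension $d_l\asymp l^{d-1}$. On this space, $\|\phi\|_\infty\le d_l^{1/2}\|\phi\|_2$. Take the least $l$ with $d_l>n$. Some nonzero $\phi$ in the space is annihilated by every $\mu_j$. At radius $1/2$, harmonic extension multiplies the component of degree $k$ by $2^{-k}$. Therefore

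$$\varepsilon\|\phi\|_\infty\ \ge\ \sup_{|x|=1/2}|H\phi(x)|\ \ge\ 2^{-l}d_l^{-1/2}\|\phi\|_\infty .$$

Since $l\le Cn^{1/(d-1)}$, item 1 follows.

*Step 2 (partitions).* The measure $H(x,\cdot)$ has mean $x$. Two points of $\Lambda\cap D$ in the same cell are therefore at distance at most $2\varepsilon$. Comparing volumes gives item 2.

*Step 3 (certificates approximate $F$).* By (8), the function $\tilde V:=\min\{V,1\}$ is superharmonic in $D$ and at least $F$ on $\Gamma$. Hence $V(0)\ge\int\tilde V$, and so $\int|\tilde V-F|\le\varepsilon$.

*Step 4 (sign patterns).* We count sign patterns, in the manner of [24]. For small $a$, choose $J\ge ca^{-(d-1)}$ points $y_i\in\Gamma$ at mutual distance at least $4a$. The caps of radius $a$ around them have total measure at least a constant $c_1>0$. Take $a:=8\varepsilon/c_1$. For $\varsigma\in\{\pm1\}^J$, the function

$$F_\varsigma(y):=\tfrac12+\sum_i\varsigma_i\min\{a,(2a-|y-y_i|)_+\}$$

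is $1$-Lipschitz. Let $V_\varsigma$ be a corresponding solution of (8) in the space.

Call a point of cap $i$ *wrong* if $\mathbf 1[V_\varsigma>\frac12]\ne\mathbf 1[\varsigma_i=1]$ there. By Step 3, the wrong points have measure at most $\varepsilon/a=c_1/8$. By averaging, we can fix one point in each cap so that, for at least half of all $\varsigma$, at most $J/4$ of these points are wrong.

A Hamming ball of radius $J/4$ has at most $2^Je^{-J/8}$ elements. The sets $\{V>\frac12\}$ must therefore cut out at least $e^{J/8}/2$ subsets of the $J$ points. These sets form a class of VC dimension at most $n+1$. If $n+1\le J$, Sauer's lemma gives

$$\big(eJ/(n+1)\big)^{n+1}\ge e^{J/8}/2 .$$

In either case $n\ge cJ$ for large $J$, which proves item 3. ∎

*Results.* For (F1), the size in Theorem 1 is optimal up to one factor of $\log(1/\varepsilon)$. We do not know whether that factor can be removed. Every $Q_F$ has $N^\pi\le2$, so $O(\log^d(1/\varepsilon))$ features certify all of these kernels to accuracy $\varepsilon$ through (3). The pointwise conditions of [1] need at least $c\,\varepsilon^{-(d-1)}$ features for the same task.

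### C. Example 3: Removing an Assumption

*Without smoothing noise.* Let $\mathrm dx=(-1,0)^\top\mathrm dt$ on a square, with $h=x_1$. Then $H(x,\cdot)$ is the point mass at $(0,x_2)$. Finitely many finite measures have only countably many atoms, so every finite abstraction has error at least $1$.

*Without separation.* In Example 2, allow resets to land anywhere in the open ball. Given $\mu_1,\dots,\mu_n$, choose $n+1$ disjoint caps. Some combination $\phi$ of their indicators has $\|\phi\|_\infty=1$ and is annihilated by every $\mu_j$. As $x$ approaches the center of a cap on which $|\phi|=1$, we have $|H\phi(x)|\to1$. Again, no finite abstraction has error below $1$.
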